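\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Sup}{\mathsf{Sup}}
\newcommand{\DSum}{\mathsf{DSum}}
\newcommand{\LimInf}{\mathsf{LimInf}}
\newcommand{\LimSup}{\mathsf{LimSup}}
\newcommand{\LimInfAvg}{\mathsf{LimInfAvg}}
\newcommand{\LimSupAvg}{\mathsf{LimSupAvg}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\safe}[1]{\mathit{SafetyCl}(#1)}
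\newcommand{\cosafe}[1]{\mathit{CoSafetyCl}(#1)}
\newcommand{\trans}[3]{#1\xrightarrow{#2}#3}
\newcommand{\PTime}{\textup{\textsc{PTime}}\xspace}
\newcommand{\PSpace}{\textup{\textsc{PSpace}}\xspace}
\newcommand{\ExpSpace}{\textup{\textsc{ExpSpace}}\xspace}
\newcommand{\Subject}[1]{\paragraph*{#1.}}
\newcommand{\Entry}[2]{\begin{tabular}[c]{@{}c@{}}#1\\#2\end{tabular}}

\title{Safety and Co-Safety of Limit-Average Automata\\ Are PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantitative property is safe when every wrong lower bound on the value of a trace is refuted by a finite prefix, and co-safe when the same holds for upper bounds.
Boker, Henzinger, Mazzocchi, and Sara\c{c} studied safety and liveness for total nondeterministic quantitative automata, which map a word to the supremum of the values of its runs.
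They showed that safety of limit-average automata is \PSpace-hard and in \ExpSpace, and they left co-safety and co-liveness open.

First, we close the gap: safety of $\LimInfAvg$- and $\LimSupAvg$-automata with rational weights in binary is \PSpace-complete, and so is their co-safety.
Both upper bounds come from one combinatorial result.
If a limit-average automaton is not constant on the language of a B\"uchi automaton, then this is witnessed by two ultimately periodic words whose length is exponential in the size of the first automaton and polynomial in the size of the second.

Second, we classify co-safety and co-liveness for all seven common value functions.
In particular, co-liveness is undecidable for limit-average automata and \PSpace-complete for $\Inf$-, $\Sup$-, $\LimInf$-, $\LimSup$-, and $\DSum$-automata.
Finally, we show that a deterministic limit-average automaton need not have a safety-liveness decomposition into deterministic limit-average automata, and we decide in polynomial time whether it has one.
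\end{abstract}

\section{Introduction}

\Subject{Quantitative safety and liveness}
A boolean specification is safe if each of its violations shows in a finite prefix, and live if no finite prefix establishes a violation~\cite{AS85}.
Henzinger, Mazzocchi, and Sara\c{c}~\cite{HMS23} extended this distinction to properties $\varPhi$ that give each infinite trace a value.
After a finite prefix, an observer knows the supremum and the infimum of the values that are still possible.
The property is \emph{safe} if, along every trace $w$, the suprema converge to $\varPhi(w)$, and \emph{co-safe} if the infima do.
It is \emph{live} if the suprema converge to $\varPhi(w)$ only when $\varPhi(w)$ is the greatest value of $\varPhi$, and \emph{co-live} if the infima do so only when it is the least.

\Subject{Examples}
Consider a server that earns $2$ in a step labeled $\mathtt{ok}$, earns $1$ in a step labeled $\mathtt{slow}$, and earns nothing from the first $\mathtt{down}$ on.
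Its long-run average income is not safe: the trace $\mathtt{slow}^\omega$ has value $1$, while each of its prefixes has a continuation of value $2$.
It is not co-safe either: $\mathtt{ok}^\omega$ has value $2$, while each of its prefixes has a continuation of value $0$.
Each failure is explained by two periodic behaviors with different values, where the first can be abandoned for the second at any time.

It is not obvious that periodic behaviors suffice once nondeterminism is allowed.
An automaton over $\{a,b\}$ can guess a letter and compute the lower limit of its frequency, as in~\cite[Ex.~1]{CDEHR10}.
All ultimately periodic words then have value at least $1/2$, but a word with rapidly growing blocks of $a$'s and $b$'s has value $0$.

\Subject{Safety and liveness in automata}
Quantitative automata~\cite{CDH10} have weighted transitions and a value function that turns the weights of a run into a number.
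Boker, Henzinger, Mazzocchi, and Sara\c{c}~\cite{BHMS25} proved safety and liveness decidable for the value functions $\Inf$, $\Sup$, $\LimInf$, $\LimSup$, $\LimInfAvg$, $\LimSupAvg$, and $\DSum$.
Their bounds are tight except for the safety of limit-average automata.
There they determinize the safety closure and apply a \PSpace test to an exponentially larger automaton, which gives \ExpSpace.

They leave three questions about these automata open: the exact complexity of this safety check, the co-safety and co-liveness of nondeterministic automata, and the existence of deterministic safety-liveness decompositions for deterministic limit-average automata.
The second question is not the mirror image of their results.
The supremum of a limit-average automaton is computable in \PTime, whereas comparing its infimum with a threshold is undecidable~\cite{DDGRT10,CDEHR10}.

\Subject{Contributions and overview}
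We answer the three questions in the model of~\cite{BHMS25}, recalled in Section~\ref{sec:prelim}: automata are total, have rational weights in binary and no acceptance condition, and resolve nondeterminism by $\sup$.
Table~\ref{tbl} summarizes the complexity results.

Section~\ref{sec:lassos} provides the main tool.
Take a limit-average automaton with $n$ states and integer weights in $[-W,W]$, and a B\"uchi automaton with $m$ states.
If the former is not constant on the language of the latter, then it differs on two lassos of that language of length at most $12Wn^4m^43^n$ (Theorem~\ref{thm:short}).
The bound is polynomial in $m$, so it remains singly exponential for exponentially large B\"uchi automata.
As first applications, it is \PSpace-complete to decide whether a limit-average automaton takes finitely many values, and whether it is equivalent to a given $\Inf$-, $\Sup$-, $\LimInf$-, or $\LimSup$-automaton.

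Section~\ref{sec:safety} proves the main result: safety and co-safety of limit-average automata are \PSpace-complete (Theorem~\ref{thm:main}).
Every failure of either is explained by two lassos, as in the server example, and these can be taken exponentially short.
For safety we also give a \PTime reduction to $\LimInf$-automata that changes only the weights, and an algorithm that runs in time $3^n$ times a polynomial.

Section~\ref{sec:colive} shows that co-liveness is undecidable for limit-average automata, in \PSpace for those that take finitely many values, and \PSpace-complete for the other five value functions.
Section~\ref{sec:decomp} characterizes the deterministic limit-average automata that decompose into deterministic limit-average automata.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccccc}
\toprule
& $\Inf$ & $\Sup$ & $\LimInf,\LimSup$ & $\LimInfAvg,\LimSupAvg$ & $\DSum$\\
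\midrule
Safety & always & \PSpace-c. & \PSpace-c. & \Entry{\PSpace-c.}{Thm.~\ref{thm:main}} & always\\
\midrule
Co-safety & \Entry{\PSpace-c.}{Thm.~\ref{thm:main}} & always & \Entry{\PSpace-c.}{Thm.~\ref{thm:main}} & \Entry{\PSpace-c.}{Thm.~\ref{thm:main}} & always\\
\midrule
Liveness & \PSpace-c. & \PSpace-c. & \PSpace-c. & \PSpace-c. & \PSpace-c.\\
\midrule
Co-liveness & \Entry{\PSpace-c.}{Thm.~\ref{thm:colive}} & \Entry{\PSpace-c.}{Thm.~\ref{thm:colive}} & \Entry{\PSpace-c.}{Thm.~\ref{thm:colive}} & \Entry{undecidable}{Thm.~\ref{thm:undec}} & \Entry{\PSpace-c.}{Thm.~\ref{thm:colive}}\\
\bottomrule
\end{tabular}
\caption{The four checks for nondeterministic automata, where ``c.'' stands for complete. Entries without a theorem number are from~\cite{BHMS25}.}\label{tbl}
\end{table}

\Subject{Related Work}
The closest work after~\cite{BHMS25} concerns the tool QuAK of Chalupa, Henzinger, Mazzocchi, and Sara\c{c}~\cite{CHMS24,CHMS25}.
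It retains the \ExpSpace bound, and we know of no later improvement.
To test whether a limit-average automaton is constant on \emph{all} words, \cite{CHMS24} reweights it by Johnson's method~\cite{Joh77}, following~\cite{BHMS25}.
It then asks whether every word has a run that eventually uses only optimal transitions, and justifies this by passing to an ultimately periodic word.
We use this idea in Theorems~\ref{thm:short} and~\ref{thm:reduction}.
What we add is the restriction to a B\"uchi language at only polynomial cost, and the characterizations of safety and co-safety that follow from it.

On finite words, a similar reweighting decides whether a tropical series is constant; see Krob~\cite{Kro94} and Lombardy and Mairesse~\cite{LM06}.
We also use the breakpoint construction of Miyano and Hayashi~\cite{MH84} and B\"uchi's Ramsey argument~\cite{Buc62}.
Safety of B\"uchi automata is \PSpace-complete~\cite{Sis94,KV01}.
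The entries of Table~\ref{tbl} that we add outside the limit-average column are close to such boolean results or follow quickly from~\cite{BHMS25}, and we include them to complete the classification.
Weiner et al.~\cite{WHKPS13} prove undecidability for a single-threshold notion of weighted safety, with which Remark~\ref{rem:threshold} can be compared.

\section{Quantitative Properties and Automata}\label{sec:prelim}

Fix a finite alphabet $\Sigma$, and write $u\prec w$ if $u$ is a finite prefix of $w\in\Sigma^\omega$.
In this paper a \emph{property} is a bounded function $\varPhi:\Sigma^\omega\to\mathbb{R}$, with supremum $\top_\varPhi$ and infimum $\bot_\varPhi$.
Its two closures are
\[
\safe{\varPhi}(w)=\inf_{u\prec w}\,\sup_{w'\in\Sigma^\omega}\varPhi(uw'),
\qquad
\cosafe{\varPhi}(w)=\sup_{u\prec w}\,\inf_{w'\in\Sigma^\omega}\varPhi(uw').
\]
We take the characterizations in~\cite[Thms.~3.6 and~5.4]{BHMS25}, and their duals, as definitions.

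\begin{defi}[Safety, liveness, and their duals]
A property $\varPhi$ is \emph{safe} if $\varPhi=\safe{\varPhi}$, and \emph{co-safe} if $\varPhi=\cosafe{\varPhi}$.
It is \emph{live} if $\varPhi(w)<\top_\varPhi$ implies $\varPhi(w)<\safe{\varPhi}(w)$, and \emph{co-live} if $\varPhi(w)>\bot_\varPhi$ implies $\varPhi(w)>\cosafe{\varPhi}(w)$.
\end{defi}

The safety closure is the least safe property above $\varPhi$~\cite[Thm.~3.6]{BHMS25}.

An \emph{automaton} $\A$ has a finite set $Q$ of states, an initial state $\iota$, and finitely many transitions $\trans{p}{\sigma:x}{q}$ with $\sigma\in\Sigma$ and $x\in\mathbb{Q}$.
It is total, meaning that each state has a transition on each letter.
Its size $|\A|$ is the length of its description, with weights in binary.
A $\Val$-automaton maps $w$ to the supremum $\A(w)$ of $\Val(x_0x_1\cdots)$ over the weight sequences of the runs on $w$ from $\iota$.
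We identify $\A$ with this property.
The value functions $\Inf$, $\Sup$, $\LimInf$, and $\LimSup$ have their usual meaning, $\DSum$ is $\sum_i\lambda^ix_i$ for a rational $\lambda\in(0,1)$, and
\[
\LimInfAvg(x)=\liminf_{k\to\infty}\frac1k\sum_{i<k}x_i,
\qquad
\LimSupAvg(x)=\limsup_{k\to\infty}\frac1k\sum_{i<k}x_i.
\]
A \emph{limit-average} automaton uses one of the last two.
We write $n=|Q|$.
Multiplying all weights by a positive integer affects none of our questions.
We therefore assume that input automata have integer weights in $[-W,W]$, where $W\geq1$ is an integer with polynomially many bits.

For $S\subseteq Q$, let $\Post(S,u)$ be the set of states reached from $S$ by reading $u$, and let $\Post(u)=\Post(\{\iota\},u)$.
A set is \emph{reachable from $S$} if it has the form $\Post(S,u)$, and \emph{reachable} if it has the form $\Post(u)$.
For nonempty $S$, let $\A^S(w)$ be the supremum of the values of the runs on $w$ that start in $S$.
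We call $\LimInf$-, $\LimSup$-, and limit-average automata \emph{prefix independent}, as they satisfy
\begin{equation}\label{eq:residual}
\A(uw)=\A^{\Post(u)}(w).
\end{equation}

A \emph{lasso} is a pair $(u,v)\in\Sigma^*\times\Sigma^+$.
Its length is $|uv|$ and its value is $\A(uv^\omega)$.
Let $\B$ be a nondeterministic B\"uchi automaton with language $L(\B)$.
We call $(u,v)$ a \emph{$\B$-lasso} if, for some accepting state $f$, the automaton $\B$ can read $u$ from its initial state to $f$ and $v$ from $f$ to $f$.
If $\B$ has $m$ states and $L(\B)\neq\emptyset$, there is a $\B$-lasso of length at most $2m$.

Graphs are finite and directed and may have parallel edges.
A \emph{cycle} is a nonempty closed path, not necessarily simple, and its \emph{mean} is its average weight.
The greatest cycle mean is attained by a simple cycle and is computable in \PTime~\cite{Kar78}.
A \emph{component} is a strongly connected component.
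Besides Savitch's theorem and the \PSpace-hardness of NFA universality, we use the following results.

\begin{prop}\label{prop:known}\leavevmode
\begin{enumerate}
\item An $\Inf$- or $\Sup$-automaton can be translated in \PTime into an equivalent $\LimInf$-automaton~\cite[Prop.~6.1]{BHMS25}.
\item All $\Sup$- and $\DSum$-automata are co-safe, and deciding whether such an automaton is constant is \PSpace-complete~\cite[Sec.~8.1, Prop.~7.2, Thm.~7.3]{BHMS25}.
\item For each of $\LimInfAvg$ and $\LimSupAvg$, it is undecidable whether a given automaton satisfies $\A(w)\geq0$ for all $w$~\cite{DDGRT10,CDEHR10,HPPR18}.
\item A B\"uchi automaton with $k$ states has a complement with $2^{O(k^2)}$ states~\cite{SVW87}.
\end{enumerate}
\end{prop}

\section{Subroutine: Short Lassos}\label{sec:lassos}

Our algorithms guess lassos and compare their values.
In this section we show how to evaluate a lasso without storing it, and we bound the length of the lassos that must be tried.

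\subsection{Tight Edges and Values of Lassos}

We begin with the standard reweighting by potentials~\cite{Joh77}, in the form we need.

\begin{lem}\label{lem:tight}
Let $G$ be a graph with rational weights in which no cycle has mean greater than $t\in\mathbb{Q}$.
We can compute in \PTime a set of edges, called \emph{tight}, such that the following hold.
\begin{enumerate}
\item Along every infinite path, the upper limit of the average weights is at most $t$.
\item Along every infinite path that eventually uses only tight edges, the averages converge to $t$.
\item A cycle has mean $t$ iff all its edges are tight.
\end{enumerate}
\end{lem}
\begin{proof}
Write $\gamma(e)$ for the weight of an edge $e$.
Let $h(p)$ be the maximum of $\sum_e(\gamma(e)-t)$ over the finite paths from $p$, including the empty path.
No cycle contributes positively, so the maximum exists and is found by a shortest-path computation.
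For an edge $e$ from $p$ to $q$, the number $s(e)=h(p)-h(q)+t-\gamma(e)$ is nonnegative.
Call $e$ tight if $s(e)=0$.
A path $e_1\cdots e_k$ from $p$ to $q$ has total weight
\begin{equation}\label{eq:slack}
kt+h(p)-h(q)-\sum_{i=1}^k s(e_i).
\end{equation}
Since $h$ is bounded, all three statements follow.
\end{proof}

For a limit-average automaton and $v\in\Sigma^+$, let $G_v$ be the graph on $Q$ that has an edge from $p$ to $q$ if $v$ can be read from $p$ to $q$.
The weight $M_v(p,q)$ of this edge is the greatest total weight of such a run.

\begin{lem}\label{lem:eval}
Let $\A$ be a prefix-independent automaton and $(u,v)$ a lasso.
\begin{enumerate}
\item If $\A$ is a limit-average automaton, then $\A(uv^\omega)=\lambda/|v|$, where $\lambda$ is the greatest mean of a cycle of $G_v$ reachable from $\Post(u)$.
This value is attained by a run $\rho\pi^\omega$ in which $\rho$ reads some $uv^i$ and $\pi$ is a cycle reading $v^j$ with $1\leq j\leq n$.
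In particular, it is a fraction with denominator at most $n|v|$.
\item The value $\A(uv^\omega)$ can be computed in one pass over $u$ and $v$, in space polynomial in $|\A|$ and $\log|v|$.
\end{enumerate}
\end{lem}
\begin{proof}
For (1), the states of a run after $u,uv,uv^2,\ldots$ form a path in $G_v$.
The weight of each block of the run is at most the weight of the corresponding edge, and an unfinished block contributes at most $W|v|$.
By Lemma~\ref{lem:tight}(1), the run has value at most $\lambda/|v|$.
Conversely, take a reachable simple cycle of mean $\lambda$, and replace each of its edges by a run of greatest weight to obtain $\pi$.

For (2), we first maintain $\Post(u)$, and then $|v|$ and $M_v$.
The entry $M_{v\sigma}(p,q)$ is the maximum of $M_v(p,r)+x$ over the edges $(p,r)$ of $G_v$ and the transitions $\trans{r}{\sigma:x}{q}$.
All entries have absolute value at most $W|v|$, and at the end we apply (1).
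For $\LimInf$ (resp.\ $\LimSup$), replace the sum along a finite run by the minimum (resp.\ maximum).
The value of the lasso is then the greatest number that is the minimum (resp.\ maximum) edge weight of a reachable cycle.
\end{proof}

\subsection{Witnesses of Nonconstancy}

For $\LimInf$- and $\LimSup$-automata, short lassos are provided by $\omega$-regularity.

\begin{lem}\label{lem:regular}
Let $\A$ be a $\LimInf$- or $\LimSup$-automaton.
For each $c$, the set $\{w\mid\A(w)=c\}$ is recognized by a B\"uchi automaton with $2^{O(n^2)}$ states.
Moreover, if $\B$ is a B\"uchi automaton with $m$ states, every value of $\A$ on $L(\B)$ is the value of a $\B$-lasso of length at most $m\cdot2^{O(n^2)}$.
\end{lem}
\begin{proof}
Runs take finitely many values, so the supremum over runs is attained.
Hence the conditions $\A(w)\geq c$ and $\A(w)>c$ are recognized by B\"uchi automata with $2n$ states, and the first claim follows from Proposition~\ref{prop:known}(4).
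For the second, intersect with $\B$ by the usual product, whose accepting states project to accepting states of $\B$, and take a shortest lasso.
\end{proof}

For limit-average automata these sets need not be $\omega$-regular, and some values are taken by no lasso.
Still, two short lassos suffice to show that there is more than one value.

\begin{thm}\label{thm:short}
Let $\A$ be a limit-average automaton with $n$ states and integer weights in $[-W,W]$, and let $\B$ be a B\"uchi automaton with $m$ states.
If $\A$ takes at least two values on $L(\B)$, then there are two $\B$-lassos of length at most $12Wn^4m^43^n$ with different values.
\end{thm}
\begin{proof}
Put $N=nm$ and $Z=m3^n$.
We find an upper bound $t$ for $\A$ on $L(\B)$, then a short lasso whose value is below $t$, and finally a lasso whose value is closer to $t$.

\smallskip\noindent\emph{The bound.}
Let $P$ be the reachable part of the product of $\A$ and $\B$.
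An edge of $P$ is a pair of transitions on the same letter and carries the weight of its $\A$-transition.
A vertex is accepting if its $\B$-state is.
Let $H$ consist of the edges inside those components of $P$ that have a cycle through an accepting vertex.
A run of $\A$ and an accepting run of $\B$ on the same word form a path of $P$ that eventually stays in $H$.
In particular $H$ has a cycle, because $\A$ is total and $L(\B)\neq\emptyset$.

Let $t$ be the greatest cycle mean in $H$.
It lies in $[-W,W]$ and has denominator at most $N$.
Apply Lemma~\ref{lem:tight} to $H$ and $t$, and regard the edges outside $H$ as not tight.
By Lemma~\ref{lem:tight}(1), we have $\A\leq t$ on $L(\B)$.
As $\A$ takes two values there, some $w\in L(\B)$ satisfies $\A(w)<t$.

Call an infinite run of $\B$ \emph{covered} if some run of $\A$ on the same word forms with it a path that is eventually tight.
Fix an accepting run $r$ of $\B$ on $w$.
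By Lemma~\ref{lem:tight}(2), the run $r$ is not covered.

\smallskip\noindent\emph{The first lasso.}
We apply the breakpoint construction to $\A$ only, along a single run of $\B$.
A \emph{configuration} is a triple $(b,S,R)$, where $b$ is a state of $\B$ and $R\subseteq S\subseteq Q$.
There are $Z$ configurations.
A configuration is accepting if $b$ is, and it is a \emph{breakpoint} if $R=\emptyset$.
The initial configuration is $(b_0,\{\iota\},\emptyset)$, where $b_0$ is the initial state of $\B$.
Let $\hat R=R$ if $R\neq\emptyset$, and $\hat R=S$ otherwise.
A transition $\tau$ of $\B$ from $b$ to $b'$ on $\sigma$ takes $(b,S,R)$ to $(b',\Post(S,\sigma),R')$, where $R'$ is the set of targets of those $\A$-transitions from $\hat R$ that form a tight edge with $\tau$.
Each infinite run of $\B$ thus determines a sequence of configurations $(b_i,S_i,R_i)$.

We claim that the run is covered iff this sequence has finitely many breakpoints.
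Suppose that the last breakpoint is at position $i$.
For every $j>i$ the set $R_j$ is nonempty, so there is a tight path from position $i$ to position $j$ that starts in a state of $S_i$.
K\"onig's lemma gives an infinite such path.
Its first state is reached from $\iota$ on the first $i$ letters, so the run is covered.
Conversely, suppose that a run $q_0q_1\cdots$ of $\A$ gives tight edges from position $i$ on, and that $j\geq i$ is a breakpoint.
Since $q_j\in S_j$, induction gives $q_k\in R_k$ for all $k>j$, so there is no later breakpoint.
This proves the claim.

The sequence of $r$ therefore visits some breakpoint and some accepting configuration $g$ infinitely often.
Choose a path of length less than $Z$ from the initial configuration to $g$, and a cycle of length at most $2Z$ from $g$ through that breakpoint.
Their labels form a $\B$-lasso $(u_0,v_0)$ of length at most $3Z$, with $|v_0|\leq2Z$.
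Their transitions form a run $r_0$ of $\B$ on $u_0v_0^\omega$.
By the claim, $r_0$ is not covered.

Let $c=\A(u_0v_0^\omega)$, and take the run $\rho\pi^\omega$ from Lemma~\ref{lem:eval}(1).
After each prefix $u_0v_0^i$, the run $r_0$ is in the accepting state of $g$, and between these prefixes it repeats the same transitions.
So $\pi$ forms with $r_0$ a cycle of $P$ through an accepting vertex.
This cycle lies in $H$ and has mean $c$.
It has an edge that is not tight, since $r_0$ is not covered.
Lemma~\ref{lem:tight}(3) gives $c<t$.
The denominator of $c$ is at most $2nZ$, hence
\begin{equation}\label{eq:gap}
t-c\geq\frac{1}{2nZN}.
\end{equation}

\smallskip\noindent\emph{The second lasso.}
Take a simple cycle $\kappa$ of mean $t$ in $H$ and an accepting vertex $z$ in its component.
Choose a path from the initial vertex of $P$ to $z$, a path $\alpha$ from $z$ to the start of $\kappa$, and a path $\alpha'$ back to $z$, each of length less than $N$.
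Let $k=9WnN^2Z$.
The path to $z$ and the cycle $\alpha\kappa^k\alpha'$ spell a $\B$-lasso $(u_1,v_1)$.
This cycle has length at least $k$, and each edge of $\alpha$ and $\alpha'$ has weight at least $t-2W$.
By~\eqref{eq:gap},
\[
\A(u_1v_1^\omega)\;\geq\; t-\frac{4WN}{k}\;=\;t-\frac{4}{9nZN}\;>\;c.
\]
The lasso has length at most $(k+3)N\leq12WnN^3Z=12Wn^4m^43^n$, and $3Z$ is also below this bound.
\end{proof}

\subsection{Equivalence and Finite-Range Checks}

We first give one reduction that serves for several lower bounds in the paper.
An automaton has \emph{finite range} if it takes finitely many values.

\begin{lem}\label{lem:hard}
Let $\Val\in\{\Inf,\LimInf,\LimSup,\LimInfAvg,\LimSupAvg\}$.
From an NFA $\N$ over $\{a,b\}$ we can construct in \PTime a $\Val$-automaton $\A_\N$ such that the following hold.
\begin{enumerate}
\item If $\N$ is universal, then $\A_\N$ is the constant $1$, and so is safe, co-safe, and co-live.
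\item Otherwise $\A_\N$ is neither co-safe nor co-live. For the limit-average value functions, it is also not safe and has infinite range.
\end{enumerate}
\end{lem}
\begin{proof}
We may assume that $\N$ is total and has a single initial state $\iota$.
We may also assume that $\iota$ is accepting, since otherwise we replace $\N$ by a fixed nonuniversal NFA of this kind.
Add letters $\$$ and $\#$ and sinks $q_0$ and $q_1$.
The transitions of $\N$ get weight $1$.
On $\$$, every state of $\N$ goes to $\iota$ with weight $1$.
On $\#$, the accepting states go to $q_1$ with weight $1$, and the other states of $\N$ go to $q_0$ with weight $0$.
All loops at $q_1$ have weight $1$.
At $q_0$, the loop on $a$ has weight $1$ and the other loops have weight $0$.

If $\N$ is universal, every word has a run whose weights are all $1$.
Suppose that $\N$ rejects $u$.
The word $\$^\omega$ has value $1$ and each $\$^iu\#b^\omega$ has value $0$, which refutes co-safety.
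All words that begin with $\#$ have value $1>\bot_{\A_\N}$, which refutes co-liveness.
In the limit-average case, $u\#b^\omega$ has value $0$ and each $u\#b^ia^\omega$ has value $1$, which refutes safety.
Moreover, $u\#(ab^i)^\omega$ has value $1/(i+1)$.
\end{proof}

Equivalence of two limit-average automata is undecidable.
It is in \PSpace when one of them is deterministic with eventually constant weight sequences~\cite[Lem.~8.11]{BHMS25}.
The need for determinism is the source of the \ExpSpace bound for safety, and Theorem~\ref{thm:short} removes it.

\begin{thm}\label{thm:equiv}
Deciding whether a limit-average automaton $\A$ is equivalent to a given nondeterministic $\Inf$-, $\Sup$-, $\LimInf$-, or $\LimSup$-automaton $\F$ is \PSpace-complete.
\end{thm}
\begin{proof}
For hardness, apply Lemma~\ref{lem:hard} and let $\F$ be the constant $1$.
For the upper bound, scale both automata by the same factor, and assume by Proposition~\ref{prop:known}(1) that $\F$ uses $\LimInf$ or $\LimSup$.
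Suppose that $\A(w)\neq\F(w)=c$, and let $\B$ be the B\"uchi automaton for $\{w'\mid\F(w')=c\}$ from Lemma~\ref{lem:regular}.
If $\A$ is constant on $L(\B)$, then a shortest $\B$-lasso separates $\A$ from $\F$.
Otherwise one of the two lassos of Theorem~\ref{thm:short} does.
In both cases its length is at most exponential in a polynomial of the input size.
We guess it letter by letter, evaluate both automata by Lemma~\ref{lem:eval}(2), and apply Savitch's theorem.
\end{proof}

Taking $\F$ to be the constant $\A(a^\omega)$, for some letter $a$, recovers the constant-function check of~\cite[Thm.~7.8]{BHMS25}.

\begin{rem}
The proof of that theorem in~\cite{BHMS25} has a gap, which affects neither the argument in~\cite{CHMS24} nor ours.
It relies, through Lemma~7.7 there, on the claim that a total distance automaton with all states accepting and unbounded distances has an infinite word of positive average cost.
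Consider the automaton with initial state $\iota$, the transitions
\[
\trans{\iota}{a:0}{p},\quad \trans{\iota}{a:0}{q},\quad \trans{\iota}{b:0}{z},\quad
\trans{p}{a:0}{p},\quad \trans{p}{b:1}{y},\quad \trans{q}{a:1}{q},\quad \trans{q}{b:0}{z},
\]
and loops on both letters of cost $1$ at $y$ and cost $0$ at $z$.
The cheapest run on $a^{k+1}b^k$ costs $k$.
Yet every infinite word has a run of finite total cost, which stays in $p$ if the word is $a^\omega$ and reaches $z$ otherwise.
\end{rem}

The same tool tests for finitely many values instead of one.
Let $E(v)\subseteq Q\times Q$ be the edge relation of $G_v$.
A pair $(S,e)$ with $S\subseteq Q$ and $e\subseteq Q\times Q$ is \emph{linked} if $e\circ e=e$ and the image of $S$ under $e$ is $S$.
The \emph{type} of a lasso $(u,v)$ is $(\Post(u),E(v))$.

For a linked pair, define a B\"uchi automaton $\B_{S,e}$ with a single accepting state $f$.
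It begins by tracking $\Post$ of the input, and whenever this set becomes $S$ it may move to $f$ instead.
From $f$ it tracks $E$ of the word read since the last visit to $f$, and whenever this relation becomes $e$ it may return to $f$ instead.
It has at most $2^n+2^{n^2}+1$ states, and all $\B_{S,e}$-lassos have type $(S,e)$.
By Ramsey's theorem, every word factorizes as $v_0v_1v_2\cdots$ with $E(v_1)=E(v_2)=\cdots=e$ idempotent.
It then belongs to $L(\B_{S,e})$ for $S=\Post(v_0v_1)$.
So these finitely many languages cover $\Sigma^\omega$.

\begin{thm}\label{thm:range}
A limit-average automaton has finite range iff it is constant on each $L(\B_{S,e})$.
Deciding this is \PSpace-complete.
\end{thm}
\begin{proof}
Hardness is in Lemma~\ref{lem:hard}.
If $\A$ is constant on each $L(\B_{S,e})$, its range is finite.
Otherwise Theorem~\ref{thm:short} gives two lassos of length at most $W\cdot2^{O(n^2)}$ that have the same linked type and different values.
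Such lassos can be guessed and checked in polynomial space by Lemma~\ref{lem:eval}(2).
It remains to show that any two lassos $(u,v_0)$ and $(u',v_1)$ with the same linked type $(S,e)$ and different values force an infinite range.
By~\eqref{eq:residual}, we may assume that $u'=u$.

Let $C$ range over the components of the graph $(Q,e)$ that lie in $S$ and contain a cycle.
Since $e$ is transitive, $C\times C\subseteq e$.
For $v$ with $E(v)=e$, let $\lambda_C(v)$ be the greatest cycle mean of $G_v$ within $C$.
Lemma~\ref{lem:eval}(1) gives $\A(uv^\omega)=\max_C\lambda_C(v)/|v|$.
For fixed $v$ and $p,q\in C$, we have $M_{v^i}(p,q)=i\lambda_C(v)+O(1)$.
The upper bound follows from~\eqref{eq:slack}, because paths from $p$ to $q$ stay in $C$.
For the lower bound, step from $p$ to an optimal cycle, follow it for $i-2$ steps, and step to $q$.

Let $z=v_0^iv_1^j$ with $i,j\geq1$, so that $E(z)=e$.
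A run on $z$ between two states of $C$ is in $C$ after reading $v_0^i$.
Hence every entry of $M_z$ on $C\times C$, and therefore also $\lambda_C(z)$, equals $i\lambda_C(v_0)+j\lambda_C(v_1)+O(1)$.
If $|z|\to\infty$ and $i|v_0|/|z|\to\theta\in[0,1]$, then $\A(uz^\omega)$ tends to
\[
g(\theta)=\max_C\left(\theta\,\frac{\lambda_C(v_0)}{|v_0|}+(1-\theta)\,\frac{\lambda_C(v_1)}{|v_1|}\right).
\]
The function $g$ is continuous and $g(0)\neq g(1)$.
So the closure of the range of $\A$ contains an interval of positive length.
\end{proof}

\section{Safety and Co-Safety of Quantitative Automata}\label{sec:safety}

We now characterize safety and co-safety by pairs of lassos.
The characterization does not require computing a closure.
This matters for co-safety, since comparing the values of the co-safety closure with a threshold is undecidable for limit-average automata.

\subsection{Deciding Safety and Co-Safety}

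\begin{defi}[Stable lasso]
A lasso $(u,v)$ is \emph{stable} if $\Post(uv)=\Post(u)$.
It \emph{leads to} a lasso $(u',v')$ if $\Post(u')$ is reachable from $\Post(u)$.
\end{defi}

For $S\subseteq Q$, let $\B_S$ be the subset automaton of $\A$, read as a B\"uchi automaton whose only accepting state is $S$.
It has $2^n$ states, and its lassos are the stable lassos with $\Post(u)=S$.
Every infinite word belongs to some $L(\B_S)$.
Let $\ell\geq2^{n+1}$ be a length bound given for $m=2^n$ by Theorem~\ref{thm:short} or Lemma~\ref{lem:regular}, according to the value function.
For limit-average automata we take $\ell=12Wn^448^n$.
In all cases $\ell$ has polynomially many bits.

\begin{thm}\label{thm:witness}
A prefix-independent automaton $\A$ is not safe (resp.\ not co-safe) iff some stable lasso leads to a stable lasso of greater (resp.\ smaller) value.
Both lassos can be chosen of length at most $\ell$.
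\end{thm}
\begin{proof}
Suppose that $(u,v)$ is stable and $\Post(ux)=\Post(u')$.
For every $i$ we have $\Post(uv^ix)=\Post(u')$, so~\eqref{eq:residual} gives $\A(uv^ix\,v'^\omega)=\A(u'v'^\omega)$.
Every prefix of $uv^\omega$ thus has a continuation of this value, and
\[
\cosafe{\A}(uv^\omega)\;\leq\;\A(u'v'^\omega)\;\leq\;\safe{\A}(uv^\omega).
\]
If the middle term is greater than $\A(uv^\omega)$, then $\A$ is not safe.
If it is smaller, then $\A$ is not co-safe.

For the converse, suppose first that $\A$ takes two values on some $L(\B_S)$.
Theorem~\ref{thm:short} or Lemma~\ref{lem:regular} gives two $\B_S$-lassos of length at most $\ell$ with different values.
Each leads to the other, so they provide witnesses of both kinds.

Suppose now that $\A$ has a single value $c_S$ on each nonempty $L(\B_S)$, and that $\A$ is not safe.
Take $w$ with $\A(w)<\safe{\A}(w)$, a set $S$ with $w\in L(\B_S)$, and a prefix $x\prec w$ with $\Post(x)=S$.
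Some $w'$ satisfies $\A(xw')>\A(w)$.
Choose $S'$ with $xw'\in L(\B_{S'})$.
Then $S'$ is reachable from $S$, and $c_{S'}>c_S$.
A shortest $\B_S$-lasso and a shortest $\B_{S'}$-lasso have length at most $2^{n+1}$ and form the required witness.
If instead $\A$ is not co-safe, start from $w$ with $\A(w)>\cosafe{\A}(w)$.
The same choices give $w'$ with $\A(xw')<\A(w)$, and hence $c_{S'}<c_S$.
\end{proof}

Our main result follows.

\begin{thm}\label{thm:main}
Deciding whether a $\LimInfAvg$- or $\LimSupAvg$-automaton is safe is \PSpace-complete.
Deciding whether an $\Inf$-, $\LimInf$-, $\LimSup$-, $\LimInfAvg$-, or $\LimSupAvg$-automaton is co-safe is \PSpace-complete.
\end{thm}
\begin{proof}
Hardness is in Lemma~\ref{lem:hard}; for safety it was already shown in~\cite[Lem.~8.9]{BHMS25}.
By Proposition~\ref{prop:known}(1), we may assume that the automaton is prefix independent.
Guess, letter by letter, two lassos $(u,v)$ and $(u',v')$ of length at most $\ell$.
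Check that they are stable by tracking $\Post$, and compute their values by Lemma~\ref{lem:eval}(2).
Then guess a path of length at most $2^n$ from $\Post(u)$ to $\Post(u')$ in the subset automaton, and compare the two values.
By Theorem~\ref{thm:witness}, this recognizes the complement of either problem in nondeterministic polynomial space.
Savitch's theorem completes the proof.
\end{proof}

The two limit-average value functions agree on lassos by Lemma~\ref{lem:eval}(1), so Theorem~\ref{thm:witness} has a further consequence.

\begin{cor}
An automaton is safe (resp.\ co-safe) under $\LimInfAvg$ iff it is safe (resp.\ co-safe) under $\LimSupAvg$.
\end{cor}

\subsection{Removing Averages from the Safety Check}

For safety, the averages can be eliminated in advance.
Existing procedures for $\LimInf$-automata then apply to an automaton with the same number of states.

\begin{thm}\label{thm:reduction}
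Given a limit-average automaton $\A$, we can construct in \PTime a $\LimInf$-automaton $\A^\circ$, by changing only the weights, such that $\A$ is safe iff $\A^\circ$ is safe.
If they are safe, they are equivalent.
Moreover, safety of $\A$ can be decided in time $3^n\cdot|\A|^{O(1)}$.
\end{thm}
\begin{proof}
For each component $C$ of $\A$ that has a cycle, let $\mu_C$ be its greatest cycle mean, and apply Lemma~\ref{lem:tight} to $C$ and $\mu_C$.
In $\A^\circ$, the tight transitions of $C$ have weight $\mu_C$, and all remaining transitions have weight $-W$.

A run that is eventually tight in $C$ has value $\mu_C$ in both automata.
Every other run has value $-W$ in $\A^\circ$.
Hence $\A^\circ\leq\A$.
Let $\top_q$ be the greatest $\mu_C$ over the components reachable from $q$.
By Lemma~\ref{lem:tight}(1) and~(3), this is the greatest value of a run from $q$ in both automata.
By~\eqref{eq:residual}, they have the same safety closure, namely
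\begin{equation}\label{eq:closure}
\varPsi(w)=\min_{u\prec w}\,\max_{q\in\Post(u)}\top_q.
\end{equation}
If $\A^\circ$ is safe, then $\varPsi=\A^\circ\leq\A\leq\varPsi$, so $\A$ is safe and equivalent to $\A^\circ$.

For $t\in\{\top_q\mid q\in Q\}$, let $U_t=\{w\mid\A^\circ(w)<t\leq\varPsi(w)\}$.
The automaton $\A^\circ$ is safe iff all these sets are empty.
Each $U_t$ is recognized by a B\"uchi automaton with at most $3^n$ states.
To obtain it, use the pairs $(S,R)$ from the proof of Theorem~\ref{thm:short}, with the transitions of $\A^\circ$ of weight at least $t$ in place of tight edges.
Keep only the pairs in which $S$ contains a state $q$ with $\top_q\geq t$, and let the breakpoints be accepting.
Testing these automata for emptiness takes time $3^n\cdot|\A|^{O(1)}$.

It remains to show that each $U_t$ is empty if $\A$ is safe.
Otherwise some $U_t$ contains an ultimately periodic word $w$.
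By Lemma~\ref{lem:eval}(1), the value $\A(w)=\varPsi(w)$ is attained by a run $\rho\pi^\omega$.
Let $C$ be the component of $\pi$.
Then $\varPsi(w)$ is the mean of $\pi$, which is at most $\mu_C$.
On the other hand, $C$ is reachable from every state of this run, so $\varPsi(w)\geq\mu_C$ by~\eqref{eq:closure}.
Thus $\pi$ has mean $\mu_C$ and is tight.
This gives $\A^\circ(w)\geq\varPsi(w)$, which contradicts $w\in U_t$.
\end{proof}

\section{Co-Liveness of Quantitative Automata}\label{sec:colive}

Liveness is \PSpace-complete for all seven value functions~\cite[Thm.~9.2]{BHMS25}.
Co-liveness has the same complexity for five of them.

\begin{thm}\label{thm:colive}
Deciding whether an $\Inf$-, $\Sup$-, $\LimInf$-, $\LimSup$-, or $\DSum$-automaton is co-live is \PSpace-complete.
For limit-average automata of finite range, the problem is in \PSpace.
\end{thm}
\begin{proof}
By definition, a co-safe property is co-live iff it is constant.
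So Proposition~\ref{prop:known}(2) settles $\Sup$ and $\DSum$.
For $\Inf$, $\LimInf$, and $\LimSup$, hardness is in Lemma~\ref{lem:hard}.
By Proposition~\ref{prop:known}(1), it remains to prove the upper bound for a prefix-independent automaton $\A$ of finite range.

For a reachable set $S$, let $\beta(S)=\min_w\A^S(w)$.
The minimum exists by~\eqref{eq:residual}, and $\beta(\{\iota\})=\bot_\A$.
We claim that $\A$ is co-live iff $\beta(S)=\bot_\A$ for all reachable $S$.
If these equalities hold, then $\cosafe{\A}$ is the constant $\bot_\A$, so $\A$ is co-live.
If $\beta(\Post(x))>\bot_\A$, choose $w$ with $\A(xw)=\beta(\Post(x))$.
Then $\cosafe{\A}(xw)\geq\A(xw)>\bot_\A$, so $\A$ is not co-live.

Next, we compute $\beta(S)$.
By~\eqref{eq:residual}, a lasso $(u,v)$ with $\Post(u)$ reachable from $S$ has value at least $\beta(S)$.
We show that one of length at most $2^{O(n^2)}$ attains this value.
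Take $x$ and $w$ with $\Post(x)=S$ and $\A(xw)=\beta(S)$.
For $\LimInf$ and $\LimSup$, choose $S'$ with $xw\in L(\B_{S'})$ and apply Lemma~\ref{lem:regular}.
In the limit-average case, choose a linked pair with $xw\in L(\B_{S',e})$.
By Theorem~\ref{thm:range}, $\A$ is constant on this language, so a shortest $\B_{S',e}$-lasso has value $\beta(S)$.
In both cases infinitely many prefixes of $xw$ lead to $S'$, so $S'$ is reachable from $S$.

The values of these lassos are fractions with polynomially many bits.
We enumerate the candidate fractions and test each by guessing a lasso, using Lemma~\ref{lem:eval}(2) and Savitch's theorem.
This computes $\beta(S)$ in polynomial space, and we do so for each reachable $S$ in turn.
\end{proof}

Without the assumption on the range, the limit-average case is undecidable.

\begin{thm}\label{thm:undec}
Co-liveness is undecidable for $\LimInfAvg$-automata and for $\LimSupAvg$-automata.
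\end{thm}
\begin{proof}
We reduce from the problem in Proposition~\ref{prop:known}(3).
Given $\A$, construct $\A'$ by adding a letter $\#$ that takes every state to a new sink, with weight $0$ on all new transitions.
Words without $\#$ keep their value, and all other words have value $0$.
In particular, every finite word has a continuation of value $0$.
If $\A\geq0$, then $\cosafe{\A'}$ is the constant $0=\bot_{\A'}$, so $\A'$ is co-live.
Otherwise $\bot_{\A'}<0=\A'(\#^\omega)=\cosafe{\A'}(\#^\omega)$, so $\A'$ is not co-live.
\end{proof}

\begin{rem}\label{rem:threshold}
A real-valued property is safe iff $\{w\mid\varPhi(w)\geq c\}$ is a boolean safety language for every $c$~\cite[Sec.~3.1]{BHMS25}.
Theorem~\ref{thm:main} decides this for all thresholds together.
For a single threshold, the question is undecidable for limit-average automata.
Indeed, the set $\{w\mid\A'(w)\geq0\}$ in the proof above is dense, so it is a safety language iff it contains all words.
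\end{rem}

\section{Deterministic Safety-Liveness Decompositions}\label{sec:decomp}

The decomposition of limit-average automata in~\cite[Thm.~9.5]{BHMS25} has a nondeterministic live part even for deterministic input.
We determine exactly when this can be avoided.
A component is \emph{bottom} if no transition leaves it.
For a bottom component $K$, let $\nu_K$ and $\mu_K$ be its least and greatest cycle means.

\begin{thm}\label{thm:decomp}
Let $\A$ be a deterministic limit-average automaton whose states are all reachable.
The following are equivalent.
\begin{enumerate}
\item $\A=\min(\B,\C)$ for a safe automaton $\B$ and a live automaton $\C$, both deterministic and with the value function of $\A$.
\item $\A=\min(\varPsi,\C)$ for a safe property $\varPsi$ and a live deterministic limit-average automaton $\C$.
\item Every bottom component $K$ of $\A$ satisfies $\nu_K=\mu_K$ or $\mu_K=\top_\A$.
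\end{enumerate}
In \PTime we can check these conditions and, if they hold, construct $\B$ and $\C$.
\end{thm}
\begin{proof}
Clearly (1) implies (2).
Assume (3).
Obtain $\B$ from $\A$ by giving each transition into $q$ the weight $\top_q$, as in~\cite[Thms.~8.6 and~8.7]{BHMS25}.
Along a run these weights are nonincreasing and eventually constant, so $\B=\safe{\A}$ by~\eqref{eq:closure}.
Obtain $\C$ from $\A$ by giving weight $\top_\A$ to all transitions inside the bottom components with $\nu_K=\mu_K$.
If the run on $w$ enters such a component, then Lemma~\ref{lem:tight}(1), applied to the weights and to their negations, gives $\A(w)=\mu_K=\B(w)\leq\C(w)$.
Otherwise $\A(w)=\C(w)\leq\B(w)$.
Hence $\A=\min(\B,\C)$.
Every finite word can be continued into a bottom component, where $\C$ has a cycle of mean $\top_\A=\top_\C$.
So $\C$ is live, and (1) holds.
The check of (3) and both constructions take polynomial time.

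Now assume (2), and suppose that $\nu_K<\mu_K<\top_\A$ for a bottom component $K$.
Since $\C\geq\A$, we have $\top_\C\geq\top_\A$.
Choose a reachable bottom component $D$ of the product of $\A$ and $\C$ whose $\A$-states lie in $K$.
Both automata are deterministic and total, so $D$ projects onto $K$ and onto a bottom component $K'$ of $\C$.
A word that enters $K'$ and repeats its best cycle has the same value under $\C$ and $\safe{\C}$.
As $\C$ is live, this cycle has mean $\top_\C$.

Every cycle of $K$ or $K'$ has a power that lifts to a cycle of $D$: start at a vertex of $D$ above its first state, and read its label repeatedly until a vertex recurs.
So $D$ has a cycle $\kappa_0$ of $\A$-mean $\nu_K$ and a cycle $\kappa_1$ of $\C$-mean $\top_\C$.
By taking powers, we may assume that they have the same length.
Let $y\leq\mu_K$ be the $\A$-mean of $\kappa_1$.

On words that enter $K$, we have $\varPsi\geq\safe{\A}=\mu_K$.
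Hence a cycle of $D$ whose $\A$-mean is below $\mu_K$ has the same mean in $\A$ and in $\C$.
In particular, $\kappa_0$ has $\C$-mean $\nu_K$.
Join $\kappa_0$ and $\kappa_1$ by fixed paths $\alpha$ and $\alpha'$ in $D$.
As $i\to\infty$, the $\A$-mean of $\kappa_0^i\alpha\kappa_1^i\alpha'$ tends to $(\nu_K+y)/2<\mu_K$, and its $\C$-mean tends to $(\nu_K+\top_\C)/2$.
The two means agree for large $i$, so $y=\top_\C$.
This contradicts $y\leq\mu_K<\top_\A\leq\top_\C$.
\end{proof}

Three states suffice to violate the condition.

\begin{exa}
Over $\{a,b\}$, let the initial state move to a sink $p$ on $a$ and to a sink $q$ on $b$.
The loops at $p$ have weight $0$ on $a$ and $1$ on $b$, and both loops at $q$ have weight $2$.
For $K=\{p\}$ we have $\nu_K=0$, $\mu_K=1$, and $\top_\A=2$.
So this automaton has no safety-liveness decomposition whose live part is a deterministic limit-average automaton.
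\end{exa}

\section{Conclusions}

We lowered the complexity of checking safety of limit-average automata from \ExpSpace to the optimal \PSpace, and obtained the same bound for co-safety.
Both checks come down to whether an automaton is constant on an $\omega$-regular language, and failures of this have short periodic witnesses.
Co-liveness instead compares infima, and it is the only undecidable entry of Table~\ref{tbl}.
We also characterized when deterministic limit-average automata have deterministic decompositions.

Our proofs use the fact that every infinite run contributes to the value of a word.
We have not treated limit-average automata that also carry an acceptance condition, and we have not located co-liveness in the arithmetical hierarchy.

\end{document}
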